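# EXPONENTIALLY ACCURATE EXTRAPOLATION OF THE LAVRENTIEV PATH FOR STATE-CONSTRAINED CONTROL PROBLEMS WITH AN ANALYTIC ACTIVE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lavrentiev regularization of a linear-quadratic elliptic control problem with pointwise state constraints is studied as the parameter $\epsilon$ vanishes. The active set is assumed to be full-dimensional with analytic boundary, the data to be analytic near it, and complementarity to be strict. On their inactive sets, the regularized solutions are shown to have a complete expansion in powers of $\sqrt\epsilon$ with factorial bounds. Consequently, an explicit extrapolation of $O(\epsilon^{-1/2})$ regularized solutions with parameters in $[\epsilon,4\epsilon]$ recovers the unregularized optimal control with error $\exp(-c/\sqrt\epsilon)$ in the maximum norm. An accelerated projected gradient method then reaches accuracy $\delta$, from any feasible start, with $O(\log^4(1/\delta))$ exact scalar elliptic solves.

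**Mathematics Subject Classification.** 49M37, 49K40, 65B05, 35B25, 35R35.

*Keywords and phrases.* Analytic symbols, boundary layers, extrapolation, Lavrentiev regularization, state constraints.

## 1. INTRODUCTION

The Lagrange multipliers of pointwise state constraints are in general only measures [7], and this obstructs the design of fast solvers in function space. We consider the model problem

$$
\left\{\begin{array}{l}
\text{minimize } \ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\[2pt]
\text{subject to } \ Ay=u \text{ in }\Omega,\quad y=0\text{ on }\Gamma,\quad y_a\le y\le y_b \text{ in }\Omega .
\end{array}\right. \tag{P}
$$

Its Lavrentiev regularization $(P_\epsilon)$ [16] replaces the bounds by

$$y_a\le \epsilon u+y\le y_b .$$

The regularized problem has multipliers in $L^2(\Omega)$, but accuracy now competes with conditioning. The known error bounds are algebraic, typically $O(\sqrt\epsilon)$ for the control in $L^2(\Omega)$ [8]. The bounds for Moreau–Yosida regularization are algebraic too [13]. Meanwhile, the condition number of $(P_\epsilon)$ in box-constrained form grows like $\epsilon^{-2}$. Without regularization, the iteration counts of active set methods are observed to grow rapidly under mesh refinement [18].

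Hintermüller and Yousept [14] proved that the solution $(\bar y_\epsilon,\bar u_\epsilon)$ of $(P_\epsilon)$ is locally Lipschitz in $\epsilon>0$, and that state and adjoint are differentiable under strict complementarity. They used linear extrapolation in $\epsilon$ to initialize a semismooth Newton method at the next parameter. Their estimates degenerate at $\epsilon=0$, and the final accuracy is still that of the last regularized problem.

We show that one can extrapolate all the way to $\epsilon=0$. Suppose that the active set of (P) is full-dimensional with analytic boundary, the data are analytic near it, and complementarity is strict (Assumption 1.1). The multiplier then has a nonzero singular part. We prove the following.

- On their inactive sets, $\bar y_\epsilon$ and $\bar u_\epsilon$ have complete expansions in powers of $\sqrt\epsilon$, with factorial bounds on coefficients and remainders (Theorem 2.1).
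- An explicit extrapolation $\hat u$ of $O(\epsilon^{-1/2})$ regularized solutions with parameters in $[\epsilon,4\epsilon]$ satisfies, for small $\epsilon$,
$$\|\hat u-\bar u\|_{L^\infty(\Omega)}\le e^{-c/\sqrt\epsilon},$$
where $\bar u$ is the optimal control of (P) (Theorem 3.1). Each individual regularized control has error at least $c\sqrt\epsilon$ in this norm. The extrapolation does not use the active set of (P).
- Accuracy $\delta$ therefore only requires $\epsilon\sim\log^{-2}(1/\delta)$. A first-order method attains it from any feasible start with $O(\log^4(1/\delta))$ solves with operators of the form $I+\epsilon A$ (Theorem 3.2).

Extrapolation in a penalty parameter is classical in finite dimensions [9]; see also [1]. For PDEs, Bonnans and Silva [4] give a first-order expansion of the central path under control constraints. Hester, Vasil and Burns [11] combine finite-order matched asymptotics with Richardson extrapolation for volume penalization, where the interface is prescribed. We know of no earlier expansion to all orders for regularized state constraints, and of no exponential error bound.

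The proof borrows three tools: the boundary layer method of Vishik and Lyusternik [20], the calculus of analytic symbols [5, 19], and tangential differentiation as in Morrey and Nirenberg [17]. The difficulty is that the interface is unknown and coupled to a nonlocal problem which loses derivatives. We scale the matching conditions so that every lost derivative carries a factor $\sqrt\epsilon$. They can then be solved to all orders at once by a contraction argument.

Sections 1.1 and 1.2 fix the setting. Section 2 establishes the expansion, and Section 3 analyzes the algorithm. Section 4 gives examples, including an obstacle problem for which the geometric hypothesis holds generically.

### 1.1. General assumptions and notation

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded domain with smooth boundary $\Gamma$. Let $Ay=-\sum\partial_i(a_{ij}\partial_jy)$, where $(a_{ij})$ is smooth, symmetric and positive definite on $\bar\Omega$, with eigenvalues at most $\Lambda$. We take $\alpha>0$, $y_d\in L^2(\Omega)$ and $y_a,y_b\in C(\bar\Omega)$, with $y_a<y_b$ on $\bar\Omega$ and $y_a<0<y_b$ on $\Gamma$. Throughout,

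$$L=-A,\qquad \ell=\sqrt\epsilon\le1 .$$

Positive constants $c,C$ may change from line to line. They never depend on $\epsilon$ or on orders of differentiation or truncation.

Let $(\bar y,\bar u)$ solve (P), and put

$$\mathcal C_a=\{\bar y=y_a\},\quad \mathcal C_b=\{\bar y=y_b\},\quad \mathcal C=\mathcal C_a\cup\mathcal C_b,\quad \Sigma=\partial\mathcal C,\quad D=\Omega\setminus\mathcal C .$$

The Slater condition holds. By [7], there is a measure $\bar\mu$ supported in $\mathcal C$, nonnegative on $\mathcal C_b$ and nonpositive on $\mathcal C_a$, such that $\alpha A\bar u=y_d-\bar y-\bar\mu$ and $\bar u|_\Gamma=0$.

**Assumption 1.1.**

(i) $\mathcal C$ is a nonempty compact $N$-dimensional submanifold with real analytic boundary. It need not be connected.

(ii) The functions $a_{ij},y_d,y_a,y_b$ are real analytic near $\mathcal C$.

(iii) The densities $f$ and $m$ of $\bar\mu$ in (1.2) have no zeros on $\mathcal C$ and $\Sigma$, respectively.

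We derive (1.2) from (i) and (ii). This structure of the multiplier is known; see [3, 12].

Let $d$ be the signed distance to $\Sigma$ in the metric $(a_{ij})^{-1}$, positive in $D$. In the analytic normal coordinates $(x',d)\in\Sigma\times[-d_0,d_0]$,

$$L=\partial_d^2+H\partial_d+B,$$

where $H$ is analytic and $B$ is a tangential second-order operator with analytic coefficients. Choose $\psi\in C_c^\infty(\Omega)$ equal to $y_a$ near $\mathcal C_a$ and to $y_b$ near $\mathcal C_b$. Set

$$f=(y_d-\psi)/\alpha-A^2\psi,\qquad \bar Y=\psi-\bar y,\qquad \bar Q=L\bar Y=\bar u-A\psi .$$

Then $L^2\bar Y+\bar Y/\alpha=-f+\bar\mu/\alpha$. Since $\bar Y|_D$ has zero Dirichlet data on $\Sigma$, it continues analytically across $\Sigma$ [17]. Since $L\bar Q$ is a measure, $\bar Q$ has no jump there. Hence, for an analytic function $m$ on $\Sigma$,

$$\bar Y=md^3/6+O(d^4),\qquad \bar Q=md+O(d^2)\qquad(d\ge0),\tag{1.1}$$

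$$\bar\mu=\alpha\big(f\chi_{\mathcal C}\,dx+m\,|\nabla d|^{-1}dS|_\Sigma\big).\tag{1.2}$$

By (iii), $f$ and $m$ are positive for the upper bound and negative for the lower bound.

### 1.2. Standard results

Let $p_\epsilon$ be the adjoint state of $(P_\epsilon)$, and let $w_\epsilon=-p_\epsilon/\alpha$. By [14, Theorem 1.1 and (1.8)–(1.9)], the pair $(\bar y_\epsilon,w_\epsilon)\in(H^2\cap H^1_0)^2$ solves

$$Ay=w-\mathcal N,\qquad Aw=(y_d-y)/\alpha-\mathcal N/\epsilon,\tag{1.3}$$

where

$$\mathcal N=\max(0,g_b)+\min(0,g_a),\qquad g_{a}=w+\frac{y-y_{a}}\epsilon,\qquad g_{b}=w+\frac{y-y_{b}}\epsilon .$$

The *inactive set* of a continuous pair $(y,w)$ is

$$\mathcal I_\epsilon(y,w)=\{x\in\Omega:\ y_a<y+\epsilon w<y_b\}.$$

On $\mathcal I_\epsilon(\bar y_\epsilon,w_\epsilon)$ we have $w_\epsilon=\bar u_\epsilon$.

In the variables $Y=\psi-y$ and $Q=w-A\psi$, system (1.3) reads

$$LY=Q-\mathcal N,\qquad LQ=-f-Y/\alpha+\mathcal N/\epsilon .\tag{1.4}$$

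The function $g=Q+A\psi-Y/\epsilon$ equals $g_a$ near $\mathcal C_a$ and $g_b$ near $\mathcal C_b$. Where $\mathcal N=g$, system (1.4) becomes

$$(1-\epsilon L)Y=\epsilon A\psi,\qquad(1-\epsilon L)Q=\epsilon f-A\psi+\omega Y/\epsilon,\qquad\omega=1+\epsilon^2/\alpha.\tag{1.5}$$

A crude stability estimate will suffice. Its proof uses the test functions of [14, Theorem 2.2].

**Lemma 1.1.** *If $(y,w)\in(H^2\cap H_0^1)^2$ satisfies (1.3) up to residuals of $L^2$-norm at most $r$, then*

$$\|y-\bar y_\epsilon\|_\infty+\|w-w_\epsilon\|_\infty\le C\epsilon^{-5}r .$$

*Proof.* Put $z=y-\bar y_\epsilon$ and $q=w-w_\epsilon$. At each point, $\mathcal N$ is a nondecreasing 1-Lipschitz function of $w+y/\epsilon$. So there is a measurable $\chi$ with values in $[0,1]$ such that

$$Az=q-\chi(q+z/\epsilon)+r_1,\qquad Aq=-z/\alpha-\chi(q+z/\epsilon)/\epsilon+r_2 .$$

The identity $(Az,q)=(Aq,z)$ gives

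$$\int_\Omega(1-\chi)q^2+z^2/\alpha+\chi z^2/\epsilon^2=(r_2,z)-(r_1,q).$$

Testing the second equation with $q$ gives $\|q\|_{L^2}\le C(\epsilon^{-2}\|z\|_{L^2}+r)$. Thus $\|z\|_{L^2}\le C\epsilon^{-2}r$ and $\|q\|_{L^2}\le C\epsilon^{-4}r$. Elliptic regularity and $H^2(\Omega)\subset C(\bar\Omega)$ finish the proof. $\square$

## 2. REGULARITY OF THE PATH AT $\epsilon=0$

Assumption 1.1 holds throughout this section. We first solve (1.4) in formal power series in $\ell$, and then compare a truncation with the true solution.

### 2.1. An algebra of symbols

An *analytic symbol* is a formal series $\sum_kU_k\ell^k$ whose coefficients are holomorphic in a common complex neighborhood of $\Sigma$ and satisfy $|U_k|\le C^{k+1}k!$ there.

Let $T_1,\dots,T_N$ be the projections of the coordinate vector fields onto the tangent spaces of $\Sigma$, extended independently of $d$. For a word $K=(\nu_1,\dots,\nu_j)$, write $T^K=T_{\nu_1}\cdots T_{\nu_j}$ and $|K|=j$.

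Since $\dim\Sigma\le2$, the space $H^{3/2}(\Sigma)$ is an algebra. Let $\|v\|_*$ be the operator norm of multiplication by $v$ on this space. It is equivalent to the usual norm, is submultiplicative, and dominates the maximum norm. Put $|v|_j=\max_{|K|=j}\|T^Kv\|_*$.

For small $\lambda>0$, let $\mathcal S$ be the space of formal series

$$U=\sum_{k,i\ge0}U_{ki}(x')\,\ell^k\frac{d^i}{i!}\qquad\text{with}\qquad\|U\|=\sum_{k,i,j\ge0}\frac{\lambda^{3k+2i+j}}{(k+i+j)!}\,|U_{ki}|_j<\infty .$$

The coefficients $U_{ki}$ are smooth and complex valued. The norm is a variant of the formal norms of [5]. Let $\mathcal S_0$ consist of the series independent of $d$. We write $U|_0$ for the restriction to $d=0$, and $\mathcal J=\int_0^d$.

Until $\lambda$ is fixed in Section 2.3, $O(\lambda)$ denotes a term of norm at most $C\lambda$, with $C$ independent of $\lambda$.

**Lemma 2.1.** *The following hold for small $\lambda$.*

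*(a) $\mathcal S$ is a Banach algebra. The operators $\ell$, $\mathcal J$, $\ell T_\nu$, $\ell\partial_d$ and $\mathcal JT_\nu$ have norm at most $\lambda$. The operators $U\mapsto U|_0$ and $\mathcal J\partial_d$ have norm at most 1.*

*(b) For $U\in\mathcal S$ and $s\in\mathcal S_0$, substituting $d=\ell s$ gives an element $U(\ell s)\in\mathcal S_0$. It is holomorphic in $s$, and $\|U(\ell s)\|\le e^{\lambda\|s\|}\|U\|$.*

*(c) The norm of a given analytic symbol stays bounded as $\lambda\to0$. Conversely, each element of $\mathcal S$ is an analytic symbol.*

*Proof.* (a) Submultiplicativity follows from the Leibniz rule and

$$\binom i{i'}\binom j{j'}\le\binom{k+i+j}{k'+i'+j'}\qquad(0\le k'\le k).$$

The operator bounds follow by shifting indices and using $|T_\nu v|_j\le|v|_{j+1}$.

(b) Apply (a) to $U(\ell s)=\sum_i\frac{s^i}{i!}\big((\ell\partial_d)^iU\big)|_0$.

(c) For an analytic symbol, Cauchy's estimates give $|U_{ki}|_j\le C^{k+i+j+1}k!\,i!\,j!$. This proves the first claim.

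For the converse, fix $\lambda$. If $U\in\mathcal S$, then $|U_{ki}|\le\|U\|\lambda^{-3k-2i}(k+i)!$. Thus $U_k=\sum_iU_{ki}d^i/i!$ converges for $|d|\le\lambda^2/2$, with

$$|U_k|\le2\|U\|(2\lambda^{-3})^kk! .$$

A Cartesian derivative is a combination of $\partial_d$ and the $T_\nu$ with analytic coefficients, so its product with $\ell$ is bounded on $\mathcal S$. Applying the last inequality to $\ell^{|\beta|}\partial^\beta U$ gives $|\partial^\beta U_k|\le C^{k+|\beta|+1}(k+|\beta|)!$. These bounds give the required holomorphic extensions. $\square$

### 2.2. The formal solution

We begin on the inactive side. For smooth $b_0,b_1$ on $\Sigma$, let $z=\mathcal P(b_0,b_1)$ solve

$$L^2z+z/\alpha=0\ \text{ in }D,\qquad z=b_0,\ \ \partial_dz=b_1\ \text{ on }\Sigma,\qquad z=Lz=0\ \text{ on }\Gamma .$$

This problem is coercive and has a unique smooth solution. We apply $\mathcal P$ to series coefficientwise, and take norms of the Taylor series of $z$ in $d$. The point of the next lemma is that $\lambda$ is the same on both sides.

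**Lemma 2.2.** *Let $b_0,b_1\in\mathcal S_0$ and $z=\mathcal P(b_0,b_1)$. For $p\in\{2,3\}$ put*

$$M_p=\sum_{|K|\le p}\|T^Kb_0\|+\sum_{|K|\le p-1}\|T^Kb_1\|.$$

*For small $\lambda$, with $C$ independent of $\lambda$,*

$$\|(T^K\partial_d^iz)|_0\|\le CM_p\quad(|K|+i\le p),\qquad\|T^K\partial_d^iz\|\le CM_3\quad(|K|+i\le3).$$

*Proof.* Consider the coefficients of $\ell^k$, and omit their index $k$. Let $P=L^2+1/\alpha$ and $G=\Sigma\times(0,d_0)$. Let $v=\zeta z$, where $\zeta=\zeta(d)$ equals 1 near $0$ and vanishes near $d_0$. Put

$$v_j=\max_{|K|=j}\|T^Kv\|_{H^{p+2}(G)},\qquad e_j=\sum_{|K|\le p}|T^Kb_0|_j+\sum_{|K|\le p-1}|T^Kb_1|_j .$$

For $|K|=j$, the function $T^Kv$ has Dirichlet data $(T^Kb_0,T^Kb_1)$ on $\Sigma$, and

$$PT^Kv=T^K[P,\zeta]z-\sum_{K'}P_{K'}T^{K\setminus K'}v .$$

Here $K'$ runs over the nonempty subwords of $K$, and $P_{K'}$ is the corresponding iterated commutator with $P$.

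Each $P_{K'}$ has order at most four. Commutation with $T_\nu$ acts on the coefficients of such an operator as a first-order analytic differential operator. By Cauchy's estimates, the coefficients of $P_{K'}$ are therefore bounded in $C^2$ by $C^{i+1}i!$, where $i=|K'|$.

The term $[P,\zeta]z$ is supported in a fixed compact subset of $G$, and $T_\nu\zeta=0$. Interior analyticity [17] gives

$$\|T^K[P,\zeta]z\|_{H^2(G)}\le C^{j+1}j!\,\|z\|_{L^2(D)}\le C^{j+1}j!\,e_0 .$$

The $H^{p+2}$ estimate for the Dirichlet problem for $P$ on $G$ now yields

$$v_j\le Ce_j+C^{j+1}j!\,e_0+\sum_{i=1}^j\frac{j!}{(j-i)!}\,C^{i+1}v_{j-i}.$$

Multiply by $\lambda^j/(k+j)!$ and sum over $j$ up to a finite bound. Since

$$\frac{j!}{(j-i)!\,(k+j)!}\le\frac1{(k+j-i)!},$$

the last term is absorbed for small $\lambda$, uniformly in $k$. We obtain

$$\sum_j\frac{\lambda^jv_j}{(k+j)!}\le C\sum_j\frac{\lambda^je_j}{(k+j)!}.$$

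The trace theorem gives $\big|(T^K\partial_d^iz)|_0\big|_j\le Cv_j$ for $|K|+i\le p$. Multiplying by $\lambda^{3k}$ and summing over $k$ proves the first assertion.

For the second, let $Z=(T^K\partial_d^iz)_{|K|+i\le3}$. Solving $Pz=0$ for $\partial_d^4z$, we find analytic matrices $B_0,\dots,B_N$ such that $\partial_dZ=B_0Z+\sum_\nu T_\nu(B_\nu Z)$. Hence

$$Z=Z|_0+\Big(\mathcal JB_0+\sum_\nu\mathcal JT_\nu B_\nu\Big)Z .$$

This equation has exactly one formal solution, and the operator in parentheses has norm $O(\lambda)$. The Neumann series gives $\|Z\|\le2\|Z|_0\|\le CM_3$. $\square$

We turn to the active side. With $R=\sum_{k\ge0}\epsilon^kL^k$, a formal solution of (1.5) is

$$Y^r=\epsilon RA\psi,\qquad Q^r=R(\epsilon f-A\psi+\omega RA\psi).$$

An analytic function $\phi$ satisfies $|L^k\phi|\le C^{k+1}(2k)!$ in a fixed complex neighborhood. Thus $Y^r$ and $Q^r$ are analytic symbols, even in a neighborhood of all of $\mathcal C$. Both are divisible by $\ell^2$, and

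$$g^r:=Q^r+A\psi-Y^r/\epsilon=\epsilon f+O(\epsilon^2).\tag{2.1}$$

We add a boundary layer:

$$Y^{\rm in}=Y^r+\ell^3e^{d/\ell}\varphi,\qquad Q^{\rm in}=Q^r+e^{d/\ell}\vartheta .\tag{2.2}$$

We have $(1-\epsilon L)(e^{d/\ell}\varphi)=-\ell e^{d/\ell}\mathcal T\varphi$, where $\mathcal T=2\partial_d+H+\ell L$. So (2.2) solves (1.5) if

$$\mathcal T\varphi=0,\qquad\mathcal T\vartheta=-\omega\varphi.\tag{2.3}$$

**Lemma 2.3.** *For small $\lambda$ and $\xi_0,\xi_1\in\mathcal S_0$, system (2.3) has a solution in $\mathcal S$ with $\varphi|_0=\xi_0$ and $\vartheta|_0=\ell\xi_1$. It depends linearly on $(\xi_0,\xi_1)$. On bounded sets of these data,*

$$\varphi=\xi_0+O(\lambda),\qquad\partial_d\vartheta=-\xi_0/2+O(\lambda),$$

*and both error terms vanish at $\ell=d=0$.*

*Proof.* By Lemma 2.1, the operators $\mathcal J(H+\ell L)$, $(H+\ell L)\mathcal J$ and $(H+\ell L)\ell$ have norm $O(\lambda)$. For the second-order terms of the first operator, use $\mathcal J\ell\partial_d^2=(\mathcal J\partial_d)(\ell\partial_d)$ and $\mathcal J\ell\,T_\nu bT_{\nu'}=(\mathcal JT_\nu)b(\ell T_{\nu'})$, where $b$ is an analytic coefficient. The other two operators factor in the same way.

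With $\vartheta=\ell\xi_1+\mathcal J\gamma$, the problem becomes

$$\varphi=\xi_0-\tfrac12\mathcal J(H+\ell L)\varphi,\qquad2\gamma+(H+\ell L)\mathcal J\gamma=-\omega\varphi-(H+\ell L)\ell\xi_1 .$$

Both equations are solved by Neumann series, and the assertions can be read off. $\square$

For $h_0,h_1\in\mathcal S_0$, define

$$z=\mathcal P\big(Y^r|_0+\ell^3h_0,\ \partial_dY^r|_0+\ell^2h_1\big),\qquad Y^{\rm out}=\bar Y+z,\qquad Q^{\rm out}=LY^{\rm out}.\tag{2.4}$$

Here $\bar Y$ stands for $\bar Y|_D$, continued analytically across $\Sigma$. The pair (2.4) solves (1.4) with $\mathcal N=0$.

We match (2.2) and (2.4) on an unknown interface $d=\ell s(x')$, using the scaled Cauchy data

$$\mathsf C(Y,Q)=\Big(\frac{Y-Y^r}{\ell^3},\ \frac{\partial_d(Y-Y^r)}{\ell^2},\ \frac{Q-Q^r}{\ell},\ \partial_d(Q-Q^r)\Big)\Big|_{d=\ell s}.$$

**Proposition 2.1.** *For small $\lambda$ there are real $s,h_0,h_1,\xi_0,\xi_1\in\mathcal S_0$ such that*

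$$\mathsf C(Y^{\rm in},Q^{\rm in})=\mathsf C(Y^{\rm out},Q^{\rm out}),\qquad\ell^{-1}g^{\rm in}|_{d=\ell s}=0,\tag{2.5}$$

*where $g^{\rm in}=Q^{\rm in}+A\psi-Y^{\rm in}/\epsilon$. At $\ell=0$ we have $s=2$, $h_0=2m/3$, $h_1=0$ and $\xi_0=2e^{-2}m$.*

*Proof.* Write $\xi_0=e^{-s}\kappa_0$ and $\xi_1=e^{-s}(\kappa_1+s\kappa_0/2)$. Let $X=(s,h_0,h_1,\kappa_0,\kappa_1)$ range over the unit ball in $\mathcal S_0^5$ around

$$X_*=(2,\ 2m/3,\ 0,\ 2m,\ 2m).$$

On the active side,

$$\mathsf C(Y^{\rm in},Q^{\rm in})=e^s\big(\varphi,\ \varphi+\ell\partial_d\varphi,\ \vartheta/\ell,\ \vartheta/\ell+\partial_d\vartheta\big)\big|_{d=\ell s}.$$

Moreover, $\vartheta(\ell s)/\ell=\xi_1+s\int_0^1(\partial_d\vartheta)(\ell\tau s)\,d\tau$. Lemmas 2.1 and 2.3 therefore give

$$\mathsf C(Y^{\rm in},Q^{\rm in})=(\kappa_0,\ \kappa_0,\ \kappa_1,\ \kappa_1-\kappa_0/2)+O(\lambda).$$

By (2.1), also $\ell^{-1}g^{\rm in}|_{d=\ell s}=\kappa_1-\kappa_0+O(\lambda)$.

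On the inactive side, the data of $z$ have $M_3=O(\lambda)$, and those of $z/\ell$ have $M_2=O(\lambda)$. Indeed, every derivative falling on $h_0$ or $h_1$ can be paired with a factor $\ell$, and $Y^r/\ell^2$ is a fixed analytic symbol. Put $V=Y^{\rm out}-Y^r$ and $W=Q^{\rm out}-Q^r$. Lemma 2.2 and (1.1) give

$$V|_0=\ell^3h_0,\qquad\partial_dV|_0=\ell^2h_1,\qquad\ell^{-1}\partial_d^2V|_0=O(\lambda),\qquad\partial_d^3V=m+O(\lambda),$$

$$\ell^{-1}W|_0=O(\lambda),\qquad\partial_dW=m+O(\lambda).$$

Taylor's formula with integral remainder and Lemma 2.1(b) yield

$$\mathsf C(Y^{\rm out},Q^{\rm out})=\big(h_0+sh_1+ms^3/6,\ \ h_1+ms^2/2,\ \ ms,\ \ m\big)+O(\lambda).$$

Thus (2.5) has the form $F(X)=E(X)$, where $E$ is holomorphic, $E=O(\lambda)$ on the ball, and

$$F(X)=\Big(h_0+sh_1+\frac{ms^3}6-\kappa_0,\ \ h_1+\frac{ms^2}2-\kappa_0,\ \ ms-\kappa_1,\ \ m-\kappa_1+\frac{\kappa_0}2,\ \ \kappa_1-\kappa_0\Big).$$

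Each error term above vanishes at $\ell=d=0$, so $E(X)$ has no term of order $\ell^0$.

The last two components of $F$ determine $\kappa_0$ and $\kappa_1$. The third, second and first components then determine $s$, $h_1$ and $h_0$ in turn. So $F$ has a polynomial inverse whose coefficients are polynomials in $m$ and $1/m$, and $F^{-1}(0)=X_*$.

Consequently, $F^{-1}\circ E$ maps the unit ball around $X_*$ holomorphically into the concentric ball of radius $C\lambda$. By Cauchy's estimate, it is a contraction on the ball of radius $1/2$ when $\lambda$ is small. Its fixed point is real, because the iteration starting at $X_*$ is real. The fixed point equals $X_*$ at $\ell=0$. $\square$

### 2.3. The expansion

Fix $\lambda$ as in Proposition 2.1. By Lemma 2.1(c), the series $s$, $\varphi$, $\vartheta$ and $z=\sum_{k\ge2}z_k\ell^k$ are analytic symbols.

Near $\Sigma$, the function $z_k\in C^\infty(\bar D)$ equals the sum of its Taylor series in $d$. Indeed, the difference solves $L^2v+v/\alpha=0$ with zero Cauchy data. Its extension by zero is then analytic, and hence vanishes. Elliptic estimates also give $\|z_k\|_{C^4(\bar D)}\le C^{k+1}k!$. Define

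$$y_0=\bar y|_D,\qquad y_1=0,\qquad y_k=-z_k\ \ (k\ge2),\qquad u_k=Ay_k .$$

These functions continue holomorphically to a common complex neighborhood $\mathcal U$ of $\Sigma$, and

$$|y_k|+|u_k|\le C^{k+1}k!\qquad\text{on }D\cup\mathcal U.\tag{2.6}$$

Let $\mathcal C_a(r)$ and $\mathcal C_b(r)$ be the closed $r$-neighborhoods of $\mathcal C_a$ and $\mathcal C_b$ in the metric $(a_{ij})^{-1}$. We state the expansion for inexact solutions; the exact path is the case $\eta=0$.

**Theorem 2.1.** *Under Assumption 1.1 there are $c,C>0$ with the following property. Let $1\le n\le c/\sqrt\epsilon$ and $0\le\eta\le\epsilon^2$. Let $y,w\in C(\bar\Omega)$ satisfy*

$$\|y-\bar y_\epsilon\|_\infty+\|w-w_\epsilon\|_\infty\le\epsilon\eta .$$

*Then*

$$\mathcal C_b(2\sqrt\epsilon-C\epsilon)\subset\{y+\epsilon w\ge y_b\}\subset\mathcal C_b(2\sqrt\epsilon+C\epsilon),\tag{2.7}$$

*and likewise for $\mathcal C_a$ and $\{y+\epsilon w\le y_a\}$. At every point of $\mathcal I_\epsilon(y,w)$,*

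$$\Big|y-\sum_{k=0}^ny_k\epsilon^{k/2}\Big|+\Big|w-\sum_{k=0}^nu_k\epsilon^{k/2}\Big|\le(Cn\sqrt\epsilon)^{n+1}+C\eta.\tag{2.8}$$

*Proof.* We may assume that $\ell$ is small. Call a quantity *negligible* if it is $O(e^{-c/\ell})$ for some $c>0$.

*Step 1: truncation.* Replace $s,z,\varphi,\vartheta,Y^r,Q^r$ by their partial sums of degree $n_*$, keeping the notation. Fix a small $r_0>0$. For complex $|\ell|\le r_0/n_*$, consecutive terms of the majorant $\sum_{k\le n_*}C^{k+1}k!|\ell|^k$ have ratio at most $1/2$. So the partial sums are bounded on fixed complex neighborhoods, uniformly in $n_*$, and $(x',\ell s(x'))$ stays in these neighborhoods. Their expansions to any fixed order also hold uniformly in $n_*$.

Consider the defects of $(Y^r,Q^r)$ in (1.5), and the defects in (2.3) and (2.5). After multiplication by $\ell^3$, each is holomorphic and uniformly bounded for $|\ell|\le r_0/n_*$. Each then vanishes to order $n_*+1$ at $\ell=0$, since the full series solve the equations. The Schwarz lemma bounds it by $C(n_*|\ell|/r_0)^{n_*+1}$.

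For the given real $\ell$, choose $n_*=\lfloor r_0/(e\ell)\rfloor$. All defects are then negligible, together with any fixed number of spatial derivatives.

*Step 2: gluing.* Fix a small $d_1>0$. Multiply $\varphi$ and $\vartheta$ in (2.2) by a nondecreasing cutoff $\zeta(d)$ that vanishes for $d\le-d_1$ and equals 1 for $d\ge-d_1/2$. Because of the factor $e^{d/\ell}$, the resulting errors are negligible.

Use $(Y^{\rm in},Q^{\rm in})$ on $\mathcal A=\mathcal C\cup\{0\le d\le\ell s\}$, and $(Y^{\rm out},Q^{\rm out})$ on $\Omega\setminus\mathcal A$. Put $t=d-\ell s(x')$. The jumps of the values and $d$-derivatives across $t=0$ are negligible in $C^2(\Sigma)$. Remove them by adding negligible functions of the form $\zeta(d)(j_0(x')+j_1(x')t)$ on $\mathcal A$.

This gives $(\tilde Y,\tilde Q)\in(H^2\cap H^1_0)^2$. Up to negligible residuals, it satisfies (1.4) with $\chi_{\mathcal A}g$ in place of $\mathcal N$. Put $\tilde y=\psi-\tilde Y$ and $\tilde w=\tilde Q+A\psi$. As $\ell\to0$, $\tilde y$ tends to $\bar y$ uniformly and $\tilde w$ stays bounded.

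*Step 3: signs.* Let $\mathcal A_b$ be the part of $\mathcal A$ near $\mathcal C_b$, and let $\tilde g_b=\tilde w+(\tilde y-y_b)/\epsilon$. We claim that, up to negligible terms,

$$\tilde g_b\ge c\min(|t|,\epsilon)\ \text{ on }\mathcal A_b,\qquad\tilde g_b\le-c\min(|t|,\epsilon)\ \text{ on }\Omega\setminus\mathcal A_b.\tag{2.9}$$

Here $|t|$ is read as 1 outside the collar $|d|\le d_1$ of $\partial\mathcal C_b$. By (2.5), $\tilde g_b$ is negligible at $t=0$.

On $\mathcal A_b$ we have $g^{\rm in}=g^r+\zeta e^{d/\ell}\Theta$, where $\Theta=\vartheta-\ell\varphi$. By (2.1), $c\epsilon\le g^r\le C\epsilon$. In particular, $\Theta=O(\epsilon)$ at $t=0$. In the collar,

$$\partial_d\Theta=-e^{-2}m+O(|d|+\ell)\le-c .$$

Hence, for a suitable $C_1$, we have $\Theta\ge0$ when $t\le-C_1\epsilon$. There, and also where $\zeta=0$, it follows that $g^{\rm in}\ge c\epsilon$. For $-C_1\epsilon\le t\le0$ we have $\Theta=O(\epsilon)$, so

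$$\partial_dg^{\rm in}=O(\epsilon)+e^{d/\ell}(\Theta/\ell+\partial_d\Theta)\le-c .$$

This proves the first inequality in (2.9).

For $\ell s\le d\le d_1$ we have $\tilde g_b=g^r+W-V/\epsilon$. The functions $z,Y^r,Q^r$ and their derivatives of fixed order are $O(\ell^2)$, and $h_1=O(\ell)$. Therefore

$$\partial_dW=m+O(d),\qquad\partial_dV=md^2/2+O(d^3).$$

Since $d^2\ge3\epsilon$ and $d_1$ is small,

$$\partial_d\tilde g_b=m\Big(1-\frac{d^2}{2\epsilon}\Big)+O\Big(\frac{d^3}\epsilon\Big)\le-\frac{d^2}\epsilon\Big(\frac m6-Cd\Big)\le-c .$$

Outside $\mathcal C_b(d_1)$ we have $y_b-\tilde y\ge c$, so $\tilde g_b\le-c/\epsilon$. This proves (2.9). The same argument applies to the lower bound with all signs reversed.

*Step 4: comparison.* By Step 3, the function $\mathcal N$ of the pair $(\tilde y,\tilde w)$ differs negligibly from $\chi_{\mathcal A}g$. Lemma 1.1 gives

$$\|\bar y_\epsilon-\tilde y\|_\infty+\|w_\epsilon-\tilde w\|_\infty\le Ce^{-c/\ell}.\tag{2.10}$$

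Thus the functions $g_a,g_b$ of $(y,w)$ differ from those of $(\tilde y,\tilde w)$ by at most $\eta'=\eta+Ce^{-c/\ell}=o(\epsilon)$. By (2.9), $\mathcal I_\epsilon(y,w)$ and $\Omega\setminus\mathcal A$ can differ only where $|t|\le C\eta'$. Since $s=2+O(\ell)$, this proves (2.7).

In that strip, the inner and outer functions have bounded $d$-derivatives and agree at $t=0$ up to negligible terms. So, on $\mathcal I_\epsilon(y,w)$, the left side of (2.8) with $n=n_*$ is at most $C\eta'$. For $n\le n_*$, the omitted terms sum to at most $2C^{n+2}(n+1)!\,\ell^{n+1}$. Finally, $e^{-c/\ell}\le(n+1)!\,(\ell/c)^{n+1}$. This proves (2.8). $\square$

**Remark 2.1.** For $x\in D$, the map $\epsilon\mapsto\bar y_\epsilon(x)$ has the one-sided derivative $y_2(x)$ at $0$. However, $y_3=-2m/3\ne0$ on $\Sigma$. The correct extrapolation variable is therefore $\sqrt\epsilon$ rather than $\epsilon$.

**Remark 2.2.** On $\Sigma$ the regularized constraint is active for small $\epsilon$, so $\bar u_\epsilon=(\psi-\bar y_\epsilon)/\epsilon$. By (2.2) and (2.10),

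$$\bar u_\epsilon-\bar u=2e^{-2}m\sqrt\epsilon+O(\epsilon)\qquad\text{on }\Sigma .$$

Without extrapolation, the maximum norm error is thus at least $c\sqrt\epsilon$.

## 3. EXTRAPOLATION TO THE LIMIT

For $n\ge1$ and $j=0,\dots,n$, put

$$\ell_j=\Big(1+\frac jn\Big)\sqrt\epsilon,\qquad\epsilon_j=\ell_j^2\in[\epsilon,4\epsilon],\qquad\beta_j=\prod_{0\le i\le n,\ i\ne j}\frac{n+i}{i-j}.$$

The $\beta_j$ are the Lagrange weights for evaluation at $0$, and $|\beta_j|\le(2n)^n/(j!(n-j)!)$. Hence

$$\sum_j\beta_j\pi(\ell_j)=\pi(0)\ \text{ for polynomials }\pi\text{ of degree}\le n,\qquad\sum_j|\beta_j|\le(4e)^n.\tag{3.1}$$

The expansion (2.8) is not available inside the boundary layer. To reach points of the layer, we extrapolate along slanted lines in $(x,\ell)$-space. Their directions are taken from

$$\mathcal V=\{\pm3\sqrt{N\Lambda}\,e_\nu:\ \nu=1,\dots,N\},$$

where $e_\nu$ are the coordinate vectors.

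**Algorithm 3.1** (extrapolation to $\epsilon=0$).

(i) For $j=0,\dots,n$, compute continuous approximations $(y^j,w^j)$ of $(\bar y_{\epsilon_j},w_{\epsilon_j})$.

(ii) Call $v\in\mathcal V\cup\{0\}$ *admissible at $x$* if $x+\ell_jv\in\mathcal I_{\epsilon_j}(y^j,w^j)$ for all $j$. In that case put

$$E_v(x)=\sum_{j=0}^n\beta_j\,w^j(x+\ell_jv).$$

(iii) If $0$ is admissible at $x$, set $\hat u(x)=E_0(x)$.

(iv) Otherwise some bound is active at $x$ for some $j$. For the upper bound, let $\hat u(x)$ be the maximum of $Ay_b(x)$ and of all $E_v(x)$ with $v$ admissible. For the lower bound, use $Ay_a(x)$ and the minimum.

Under the hypotheses below, (2.7) shows that the two cases in (iv) exclude each other and occur only where the bounds are analytic.

**Theorem 3.1.** *Under Assumption 1.1 there are $c,C>0$ with the following property. Let $1\le n\le c/\sqrt\epsilon$ and $0\le\eta\le\epsilon^2$. Suppose that*

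$$\|y^j-\bar y_{\epsilon_j}\|_\infty+\|w^j-w_{\epsilon_j}\|_\infty\le\epsilon\eta\qquad(j=0,\dots,n).$$

*Then*

$$\|\hat u-\bar u\|_{L^\infty(\Omega)}\le(Cn\sqrt\epsilon)^{n+1}+C(4e)^n\eta.\tag{3.2}$$

*In particular, for exact solutions and $n=\lfloor c_0/\sqrt\epsilon\rfloor\ge1$, with $c_0>0$ sufficiently small, the error is at most $e^{-c_0/\sqrt\epsilon}$.*

*Proof.* Let $v$ be an admissible direction used at $x$. If $v=0$, then $x\in D$ by (2.7). If $v\ne0$, then $x$ is active for some $j$, while $x+\ell_0v\notin\mathcal C$. In that case (2.7) gives $|d(x)|\le C\ell$.

In both cases, (2.6) provides a fixed $r>0$ such that

$$\Phi(\tau)=\sum_{k=0}^nu_k(x+\tau v)\,\tau^k$$

is holomorphic and bounded by $C$ for $|\tau|\le r/n$. At each $\ell_j$, it differs from its Taylor polynomial of degree $n$ by at most $C(2n\ell/r)^{n+1}$. By (2.8),

$$|w^j(x+\ell_jv)-\Phi(\ell_j)|\le(Cn\ell)^{n+1}+C\eta .$$

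Since $\Phi(0)=u_0(x)$, (3.1) shows that $|E_v(x)-u_0(x)|$ is bounded by the right side of (3.2).

In case (iii), $u_0(x)=\bar u(x)$, and we are done. Consider case (iv) for the upper bound; the lower bound is symmetric.

Suppose first that an admissible direction exists. Then $|d(x)|\le C\ell$. By (1.1), $u_0-Ay_b=md+O(d^2)$ has the sign of $d$. Since $\bar u=Ay_b$ on $\mathcal C_b$, we have

$$\bar u(x)=\max\big(Ay_b(x),u_0(x)\big),$$

and (3.2) follows at $x$.

Suppose next that no direction is admissible. We show that $x\in\mathcal C_b$, so that $\hat u(x)=Ay_b(x)=\bar u(x)$. Otherwise $0<d(x)\le5\ell$. Since $|\nabla d|^2\ge1/\Lambda$, some $v\in\mathcal V$ has $v\cdot\nabla d(x)\ge3$. Then

$$3\ell_j-C\epsilon\le d(x+\ell_jv)\le C\ell\qquad\text{for all }j .$$

By (2.7), this $v$ is admissible, which is a contradiction. $\square$

Because $\epsilon$ can remain large compared with the tolerance, step (i) does not need Newton's method. As in [14, 16], substitute $v=y+\epsilon u$, and let $S_\epsilon=(I+\epsilon A)^{-1}$ with homogeneous Dirichlet conditions. Problem $(P_\epsilon)$ becomes

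$$\min_{y_a\le v\le y_b}F_\epsilon(v),\qquad F_\epsilon(v)=\tfrac12\|S_\epsilon v-y_d\|_{L^2}^2+\frac\alpha{2\epsilon^2}\|v-S_\epsilon v\|_{L^2}^2 .$$

The eigenvalues of $F_\epsilon''$ are $(1+\alpha\tau^2)/(1+\epsilon\tau)^2$, where $\tau$ runs over the eigenvalues of $A$. They lie between

$$\sigma=\frac\alpha{\alpha+\epsilon^2}\qquad\text{and}\qquad M=1+\frac\alpha{\epsilon^2}.$$

Let $\Pi$ be the pointwise projection onto $[y_a,y_b]$. Starting from any feasible $v_0=\tilde v_0$, Nesterov's method reads

$$v_{k+1}=\Pi\big(\tilde v_k-M^{-1}F_\epsilon'(\tilde v_k)\big),\qquad\tilde v_{k+1}=v_{k+1}+\frac{\sqrt M-\sqrt\sigma}{\sqrt M+\sqrt\sigma}\,(v_{k+1}-v_k).\tag{3.3}$$

Each step applies $S_\epsilon$ twice. From the last iterate $v$ we compute

$$y=S_\epsilon v,\qquad w=S_\epsilon\Big(\frac{v-y}\epsilon+\frac\epsilon\alpha(y_d-y)\Big).\tag{3.4}$$

**Theorem 3.2.** *Under Assumption 1.1 there are $c_1,C_1>0$ with the following property. Given $0<\delta\le1/2$, let $n=\lceil\log(2/\delta)\rceil$ and $\epsilon=(c_1/n)^2$. For each $\epsilon_j$, perform $\lceil C_1n^3\rceil$ steps of (3.3) from any feasible start, followed by (3.4). Then Algorithm 3.1 gives*

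$$\|\hat u-\bar u\|_{L^\infty(\Omega)}\le\delta .$$

*The total number of elliptic solves is $O(\log^4(1/\delta))$.*

*Proof.* Let $\bar v$ minimize $F_\epsilon$. The standard estimate for (3.3) is

$$\frac\sigma2\|v_k-\bar v\|_{L^2}^2\le\big(1-\sqrt{\sigma/M}\big)^k\Big(F_\epsilon(v_0)-F_\epsilon(\bar v)+\frac\sigma2\|v_0-\bar v\|_{L^2}^2\Big);$$

see [2, Theorem 10.42], whose proof holds in any Hilbert space. Since the feasible set is bounded, $\|v_k-\bar v\|_{L^2}\le C\epsilon^{-1}e^{-c\epsilon k}$.

By (1.3), formula (3.4) with $v=\bar v$ gives $(\bar y_\epsilon,w_\epsilon)$. Also $\|S_\epsilon\|_{L^2\to L^2}\le1$ and $\|S_\epsilon\|_{L^2\to L^\infty}\le C/\epsilon$. After $k$ steps, the maximum norm error in (3.4) is therefore at most $C\epsilon^{-3}e^{-c\epsilon k}$. The same bound holds for each $\epsilon_j$.

Choose $c_1$ so small that Theorem 3.1 applies and the first term in (3.2) is at most $e^{-n}\le\delta/2$. With $C$ from (3.2), take

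$$\eta=\min\big(\epsilon^2,\ \delta(4e)^{-n}/(2C)\big).$$

Then $\log(1/\eta)=O(n)$. The required accuracy $\epsilon\eta$ is thus reached after $O(n/\epsilon)=O(n^3)$ steps for each of the $n+1$ problems. $\square$

**Remark 3.1.** The constants $c_1$ and $C_1$ need not be known. Take $\sqrt\epsilon=1/(n\log n)$ and $\lceil(n\log n)^3\rceil$ steps per problem. The same estimates give an error of at most $e^{-n}$ for all sufficiently large $n$.

## 4. EXAMPLES

### 4.1. Example 1: every analytic active set occurs

Let $A=-\Delta$, $y_a=-1$, $y_b=1$ and $\alpha>0$. Choose any $\mathcal C\subset\Omega$ as in Assumption 1.1(i), and any analytic $m>0$ on $\Sigma$.

By the Cauchy–Kovalevskaya theorem, the equation $\alpha\Delta^2Y+Y=-1$ has a solution near $\Sigma$ with Cauchy data $(0,0,0,m)$. Put $\bar Y=0$ on $\mathcal C$ and $\bar Y=Y$ for small $d>0$. Extend $\bar Y$ smoothly to $D$, with $0<\bar Y\le1$ and $\bar Y=1$ near $\Gamma$. Define

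$$\bar y=1-\bar Y,\qquad y_d=2\ \text{ on }\mathcal C,\qquad y_d=\bar y+\alpha\Delta^2\bar y\ \text{ on }D .$$

Then $y_d=2$ in a neighborhood of $\mathcal C$. The optimality system holds with $\bar\mu=\chi_{\mathcal C}\,dx+\alpha m\,dS|_\Sigma$. By convexity, $\bar y$ is the optimal state, and Assumption 1.1 is satisfied.

### 4.2. Example 2: the obstacle problem

For the classical obstacle problem, the method needs no assumption on the solution for generic boundary data. Let $\phi\in C^\infty(\Gamma)$ be nonnegative and let $\rho>0$. Consider

$$\Delta\bar Y=\chi_{\{\bar Y>0\}},\quad\bar Y\ge0,\qquad\text{and}\qquad\Delta Y_\epsilon=1+\epsilon^{-1}\min(0,Y_\epsilon)$$

in $\Omega$, both with boundary values $\phi+\rho$. The second equation is the usual quadratic penalty approximation of the first. Put $\mathcal C=\{\bar Y=0\}$.

**Theorem 4.1.** *Let $N\in\{2,3\}$. For almost every $\rho>0$ there are $c,C>0$ such that, for $1\le n\le c/\sqrt\epsilon$,*

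$$\Big|\sum_{j=0}^n\beta_jY_{\epsilon_j}(x)-\bar Y(x)\Big|\le(Cn\sqrt\epsilon)^{n+1}\qquad\text{whenever }\operatorname{dist}(x,\mathcal C)\ge3\sqrt\epsilon .$$

*Proof.* For almost every $\rho$, the free boundary has no singular points [10, Theorem 1.1]. If $\mathcal C$ is empty, then $Y_\epsilon=\bar Y$. Otherwise, by [6, 15], $\mathcal C$ satisfies Assumption 1.1(i), and $\bar Y|_D=d^2/2+O(d^3)$ continues analytically across $\Sigma$.

Let $\mathcal Pb$ now be the harmonic function in $D$ with values $b$ on $\Sigma$ and $0$ on $\Gamma$. The proof of Lemma 2.2 applies with $P=\Delta$, $p\in\{1,2\}$ and $M_p=\sum_{|K|\le p}\|T^Kb\|$. It bounds the traces of derivatives of order at most $p$ by $CM_p$, and the full series of derivatives of order at most two by $CM_2$. For bounded $h\in\mathcal S_0$ and $z=\mathcal P(\ell^2h)$, this gives

$$\ell^{-1}\partial_dz|_0=O(\lambda),\qquad\partial_d^2z=O(\lambda).$$

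With $L=\Delta$, put

$$Y^{\rm out}=\bar Y+z,\qquad Y^{\rm in}=\epsilon\,(e^{d/\ell}\varphi-1),\qquad\mathcal T\varphi=0,\qquad\varphi|_0=e^{-s}\kappa .$$

Then $\Delta Y^{\rm out}=1$ and $\Delta Y^{\rm in}=1+Y^{\rm in}/\epsilon$. At $d=\ell s$ we require

$$\ell^{-2}Y^{\rm in}=0,\qquad\ell^{-1}\partial_d(Y^{\rm in}-Y^{\rm out})=0,\qquad\ell^{-2}Y^{\rm out}=0 .$$

Up to holomorphic $O(\lambda)$ terms that vanish at $\ell=0$, these conditions read

$$\kappa=1,\qquad s=\kappa,\qquad h+s^2/2=0 .$$

This system has a polynomial inverse. The contraction argument of Proposition 2.1 therefore gives analytic symbols $\kappa,s,h$, with $s=1+O(\ell)$.

Truncate and glue as in Steps 1 and 2 of Theorem 2.1, and call the result $\tilde Y$. On the inner side of the collar, $\varphi=e^{-1}+O(|d|+\ell)$, so $\zeta e^{d/\ell}\varphi$ is nondecreasing in $d$. On the outer side, $\partial_dY^{\rm out}=d+O(d^2+\epsilon)>0$. Beyond the collar, $\tilde Y=-\epsilon$ in $\mathcal C$ and $\tilde Y\ge c$ in $D$. Hence $\min(0,\tilde Y)-\chi_{\mathcal A}\tilde Y$ is negligible, and so is the residual of $\tilde Y$ in the penalized equation.

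By the maximum principle, $\|Y_\epsilon-\tilde Y\|_\infty$ is negligible. As in Step 4 of Theorem 2.1,

$$\Big|Y_\epsilon-\bar Y-\sum_{k\le n}z_k\ell^k\Big|\le(Cn\ell)^{n+1}\qquad\text{outside }\mathcal A .$$

A point at distance at least $3\sqrt\epsilon$ from $\mathcal C$ lies outside $\mathcal A$ for every $\epsilon_j$. Now apply (3.1). $\square$

## 5. CONCLUSION

Under Assumption 1.1, the part of the Lavrentiev path over $[\epsilon,4\epsilon]$ yields the solution of (P) up to an error $\exp(-c/\sqrt\epsilon)$, although the multiplier is singular and the path converges only algebraically. Only mildly ill-conditioned problems have to be solved, and a first-order method needs polylogarithmically many steps.

These are results in function space. They count exact elliptic solves, and we have not analyzed discretization or carried out numerical tests. Assumption 1.1 excludes active sets with lower-dimensional parts or singular boundary points, and we do not claim that it is generic for (P). We have also not proved that the rate $\exp(-c/\sqrt\epsilon)$ is optimal.

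## REFERENCES

[1] F. Bach, On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.* **3** (2021) 1251–1277.

[2] A. Beck, *First-Order Methods in Optimization*. SIAM, Philadelphia (2017).

[3] M. Bergounioux and K. Kunisch, On the structure of Lagrange multipliers for state-constrained optimal control problems. *Systems Control Lett.* **48** (2003) 169–176.

[4] J.F. Bonnans and F.J. Silva, Asymptotic expansions for interior solutions of semilinear elliptic problems. INRIA report, inria-00436768 (2009).

[5] L. Boutet de Monvel and P. Krée, Pseudo-differential operators and Gevrey classes. *Ann. Inst. Fourier* **17** (1967) 295–323.

[6] L.A. Caffarelli, The regularity of free boundaries in higher dimensions. *Acta Math.* **139** (1977) 155–184.

[7] E. Casas, Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.* **24** (1986) 1309–1318.

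[8] S. Cherednichenko, K. Krumbiegel and A. Rösch, Error estimates for the Lavrentiev regularization of elliptic optimal control problems. *Inverse Problems* **24** (2008) 055003.

[9] A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York (1968).

[10] A. Figalli, X. Ros-Oton and J. Serra, Generic regularity of free boundaries for the obstacle problem. *Publ. Math. IHÉS* **132** (2020) 181–292.

[11] E.W. Hester, G.M. Vasil and K.J. Burns, Improving accuracy of volume penalised fluid-solid interactions. arXiv:1903.11914.

[12] M. Hintermüller and W. Ring, A level set approach for the solution of a state-constrained optimal control problem. *Numer. Math.* **98** (2004) 135–166.

[13] M. Hintermüller, A. Schiela and W. Wollner, The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM J. Optim.* **24** (2014) 108–126.

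[14] M. Hintermüller and I. Yousept, A sensitivity-based extrapolation technique for the numerical solution of state-constrained optimal control problems. *ESAIM: COCV* **16** (2010) 503–522.

[15] D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **4** (1977) 373–391.

[16] C. Meyer, A. Rösch and F. Tröltzsch, Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.* **33** (2006) 209–228.

[17] C.B. Morrey and L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations. *Comm. Pure Appl. Math.* **10** (1957) 271–290.

[18] I.P.A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026).

[19] J. Sjöstrand, Singularités analytiques microlocales. *Astérisque* **95** (1982) 1–166.

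[20] M.I. Vishik and L.A. Lyusternik, Regular degeneration and boundary layer for linear differential equations with small parameter. *Uspekhi Mat. Nauk* **12** (1957) 3–122.
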